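# DISTRIBUTIONAL LEARNING CAN SAVE SAMPLES AND DRIVE EXPLORATION WHEN ONLY THE MEAN IS USED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributional reinforcement learning (dRL) agents learn many statistics of the return, yet usually act on the mean alone. Recent theory shows that expectile targets shorten gradient-flow time in linear networks. We show that the sampled expectile loss can also reduce the amount of experience an agent needs.

First, in any network whose linear heads are trained by stochastic gradient descent (SGD), we bound the time-averaged error of the mean head by the error of the whole network times a task-dependent *leverage*, up to a horizon factor, readout noise and a transient.

Second, we analyze two-layer linear networks trained by online SGD with weight decay. On a task with $H$ pairs of options that differ clearly in spread but by only about $\Delta$ in mean, they learn to choose well from $\tilde O(H+\Delta^{-2})$ samples, which is optimal up to logarithms. Classical learners need $\Omega(H\Delta^{-2})$ samples if they are trained full-batch, or if they are *odd*. Odd learners include bias-free linear networks of any depth and learning rate.

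Third, when all means are zero, SGD noise carries the rescaled mean head close to every linear combination of the expectiles. Suppose an agent learns from randomly drawn trials with symmetric rewards, and a hidden bonus requires three quarters of its $H$ greedy choices to follow one such combination with a fixed margin. The dRL network finds the bonus in $O(H\log^2H)$ episodes. Every odd learner needs $e^{\Omega(H)}$.

## 1 INTRODUCTION

Classical reinforcement learning (cRL) estimates expected returns, whereas dRL estimates their distribution. The richer objective often improves performance even though actions are still selected by the mean (Bellemare et al., 2017), and dopamine neurons appear to carry the asymmetric prediction errors that it requires (Dabney et al., 2020). For categorical dRL with fixed features, the two approaches produce the same mean (Lyle et al., 2019). This points to representation learning as the source of the benefit.

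Anonymous (2027) made this idea precise in a two-layer linear network. Differences in reward spread enlarge the singular values of the input–output covariance, which shortens learning and keeps states with equal means apart. That analysis measures speed in gradient-flow time, which can also be shortened by raising the learning rate. It uses a proxy loss that is given the true expectiles, and it contains no actions. It therefore leaves open whether an agent that sees only sampled rewards, and consults only its mean, needs less experience under dRL.

We show that it can, and that the gap can be exponential. The reason is a division of labor. When differences in mean are small, the asymmetric heads build the hidden representation from a strong signal. The mean head then has to learn only a few readout weights, so its errors are shared across states. Shared errors average out quickly. While they last, they make the agent try consistent strategies instead of unrelated choices.

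Our contributions are:

- (i) A bound on the error of the mean head in terms of the error of all heads, valid for any hidden architecture and for on-policy bootstrapping (Sec. 3).
- (ii) A finite-sample guarantee for two-layer linear networks trained by SGD with weight decay on the true expectile loss (Sec. 4).
- (iii) A separation between additive and multiplicative sample complexity against odd and full-batch classical learners, with an extension of the upper bound to fitted Q-iteration on tasks with few latent types (Sec. 4).
- (iv) An exponential separation in exploration against odd learners, for agents that learn from randomly drawn trials with tied means (Sec. 5).

## 2 Background and theoretical setup

### 2.1 Expectile heads

A network has $M$ heads $i=0,\dots,M-1$ with asymmetries $\tau_i\in(0,1)$. Head $0$ is the **mean head**, with $\tau_0=\frac12$. Write $\kappa_i=2\tau_i-1$ and

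$$\psi_i(u)=u+\kappa_i|u|.$$

The expectile loss is $\frac12u\psi_i(u)$, and its derivative is $\psi_i(u)$. The expectile $e_i$ of a random variable $r$ solves $\mathbb E\,\psi_i(r-e_i)=0$ (Newey & Powell, 1987; Rowland et al., 2019), that is,

$$e_i=\mathbb E\,r+\kappa_i\,\mathbb E|r-e_i|.\tag{1}$$

Let $e(x)\in\mathbb R^M$ collect the expectiles of the return from input $x$, so that $V=e_0$ is the value function. For functions of $x$, $\|\cdot\|$ is the $L^2$ norm under the input distribution. For matrices it is the Frobenius norm.

The network predicts $\hat y(x)=W_2h(x)$. At each step it receives an independent sample, forms a vector $g\in\mathbb R^M$ of prediction errors, and updates its readout by

$$W_2\leftarrow(1-\eta\lambda)W_2+\eta\,g\,h(x)^\top,\tag{2}$$

with learning rate $\eta$ and weight decay $\lambda\ge0$, where $\eta\lambda\le\frac12$. In a **single-step task** the sample is $(x,r)$ and $g_i=\psi_i(r-\hat y_i(x))$.

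### 2.2 The linear network and its classical competitors

The **linear dRL network** has $h(x)=W_1x$. Simultaneously with Eq. (2), it updates

$$W_1\leftarrow(1-\eta\lambda)W_1+\eta\,W_2^\top g\,x^\top.\tag{3}$$

It starts from $W_1=0$ and any $W_2$ whose $M$ singular values lie in $[\frac12,2]$. All heads are treated alike.

For this network we consider single-step tasks satisfying

$$|r|\le1,\qquad\mathbb E[xx^\top]=I,\qquad\|x\|^2\le D,\qquad e(x)=\Sigma x.\tag{4}$$

Here $\Sigma=\mathbb E[e(x)x^\top]$ is the input–output covariance of Anonymous (2027). With $Z$ equally likely states and **one-hot inputs** of length $\sqrt Z$, Eq. (4) holds with $D=Z$ for arbitrary reward distributions on $[-1,1]$. No bias is needed, because these inputs can represent any function of the state.

A learner on one-hot inputs maps a sequence of samples, together with its own randomness, to a sequence of value tables. We compare dRL with two classes of learners.

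- A learner is **odd** if, for every set $S$ of states and every sample sequence, negating the rewards observed in $S$ has the same effect on the law of its output as negating its values on $S$.
- A learner is **mean-based** if it uses its data only through the visit count and sample mean of each state.

Bias-free linear and tanh networks trained on the squared error are odd under the usual symmetric initializations. This holds at any depth and width, with any number of copies of the mean head, and with any schedule for SGD, momentum, Adam or weight decay (App. D.1). The mean entry of *tabular* dRL is also odd. Full-batch gradient training on the squared error is mean-based for every architecture.

Constants $C,c>0$ may change between lines. Unless stated otherwise, they depend only on $M$ and on a lower bound for $1-\max_i|\kappa_i|$.

### 2.3 The leverage of the mean head

Let $\Gamma=\mathbb E[e(x)e(x)^\top]=\sum_js_j^2u_ju_j^\top$. Under Eq. (4), the $s_j$ and $u_j$ are the singular values and output singular vectors of $\Sigma$. For $\varepsilon>0$, define

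$$\ell(\varepsilon)=\sum_j\frac{s_j^2}{s_j^2+\varepsilon}\,u_{j,0}^2\in[0,1].$$

This is the ridge leverage score (Alaoui & Mahoney, 2015) of the mean head. It satisfies (App. A)

$$\varepsilon\,\ell(\varepsilon)=\min_{\beta\in\mathbb R^M}\Big(\|V-\beta\cdot e\|^2+\varepsilon\|\beta\|^2\Big).\tag{5}$$

Leverage is small when the mean is close to a combination of expectiles with small coefficients.

## 3 How distributional information affects the error of the mean

### 3.1 A bound for any network

In this subsection the feature map $h_t$ is arbitrary. It may be a deep network trained by any optimizer, provided it depends only on earlier samples.

We also allow bootstrapping. Samples are independent transitions $(x,r,x')$ of a stationary Markov reward process with discount $\gamma\in[0,1)$, and

$$g_0=r+\gamma\hat y_0(x')-\hat y_0(x).$$

The other errors may come from any distributional backup. Let $\bar g_t(x)$ be the expectation of $g$ given $x$ and the past. We measure the error of the whole network by

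$$\mathcal E_t=\|\hat y_t-e\|^2+\|\bar g_t\|^2.$$

In single-step tasks $\mathcal E_t\le5\|\hat y_t-e\|^2$, because each $\psi_i$ is 2-Lipschitz.

For a window $s\le t<n$, let $T=\eta(n-s)$ and let $p_t\propto(1-\eta\lambda)^{-2t}$ be weights that sum to one. Write $\langle X\rangle=\sum_tp_t\,\mathbb EX_t$.

**Theorem 1.** *Assume the expectations below are finite. For every positive $\varepsilon\ge\langle\mathcal E\rangle$,*

$$\big\langle\|\hat y_0-V\|^2\big\rangle\le\frac{22\,\varepsilon\,\ell(\varepsilon)}{(1-\gamma)^2}+\frac1{1-\gamma}\left(2\eta\big\langle\|g\|^2\|h\|^2\big\rangle+\frac{e^{-\lambda T}}{T}\,\mathbb E\|W_{2,s}\|^2\right),$$

*where $g$ and $h$ are evaluated on the current sample.*

The error of the network thus reaches the mean head only after multiplication by the leverage. The remaining terms are readout noise and a transient, and neither contains the input dimension explicitly. The features need not converge or even change slowly, because their motion cancels exactly in the proof (App. A).

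### 3.2 When leverage is small

Theorem 1 holds for any auxiliary heads. Expectiles are useful ones because they often give the mean low leverage, and they require no signal other than the reward.

**Proposition 2.** *Consider a single-step task.*

*(a) Suppose the states fall into $k$ types with one reward distribution per type, and the $M\times k$ matrix of type expectiles has $k$-th singular value $s>0$. If $|V|\le\Delta$, then $\ell(\varepsilon)\le k\Delta^2/s^2$.*

*(b) If $r=\sigma(x)\xi$ with $\sigma\ge0$ and $\xi$ independent of $x$, then $\ell(\varepsilon)\le(\mathbb E\xi)^2/e_i(\xi)^2$ for every head with $e_i(\xi)\ne0$.*

*(c) Take arbitrary zero-mean reward distributions, reweight each by $1+\Delta\operatorname{sign}(r)$, and normalize. If some head has $0<\Delta\le\kappa_i\le\frac12$, then*

$$\varepsilon\ell(\varepsilon)\le4\kappa_i^2\|V\|^2+\varepsilon\Delta^2/\kappa_i^2.$$

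Part (c) assumes no common shape across states. It models the start of policy improvement in a fair game. If the outcome is decided by later choices, and the agent becomes slightly more likely to make winning ones, then the new mean is proportional to the spread.

## 4 Sample complexity in linear networks

### 4.1 An end-to-end guarantee

For the linear network we can bound $\mathcal E_t$ itself. Let $\hat V=\sum_tp_t\,\hat y_{0,t}$ be the moving average of the mean head over $\lfloor n/2\rfloor\le t<n$.

**Theorem 3.** *Consider any task satisfying Eq. (4). Let $0<\lambda\le c$ and $n\ge\max(3,\,4D\lambda^{-3}\log^2n)$. Train the linear dRL network on $n$ samples with $\eta=2\log n/(\lambda n)$. There is an event $\Omega$ of probability at least $1-C\lambda$ such that*

$$\mathbb E\big[\|\hat V-V\|^2\,\mathbf 1_\Omega\big]\le C\left(\lambda\,\ell(\lambda)+\frac{\log n}{\lambda n}\right).$$

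The dimension $D$ sets how many samples are needed before the bound applies, but it does not appear in the bound. If the leverage is $O(\Delta^2)$, the mean is learned to within any fixed fraction of $\Delta$ from $\tilde O(D+\Delta^{-2})$ samples.

### 4.2 Separation from classical learning

A **room task** has $H$ rooms with two options each. The $Z=2H$ options are the states. Each training sample is a uniformly drawn option and its reward. The greedy policy picks the option with the higher predicted mean in each room, breaking ties with independent fair coins.

The task has **edge** $\Delta$ if option $z$ pays according to $(1+\Delta\operatorname{sign}r)P_z(dr)$, where $P_z$ is symmetric about zero.

The **stakes task** is the special case in which $P_z$ is uniform on $[-\sigma_z,\sigma_z]$ and each room offers the stakes $\sigma=1$ and $\sigma=\frac12$ in an independent random order. Its two options differ in mean by $|\Delta|/4$.

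**Theorem 4.** *Suppose some head has $\kappa=\kappa_i>0$, and let $0<|\Delta|\le\kappa/4$. Let $\mathrm{err}$ be the expected fraction of rooms in which the greedy policy picks the worse option after $n$ samples.*

*(a) On the stakes task, for every fixed $\epsilon>0$, the estimate $\hat V$ of the linear dRL network achieves $\mathrm{err}\le\epsilon$ with*

$$n=O\big((H+\Delta^{-2})\log^2(H/|\Delta|)\big).$$

*(b) On every room task with edge $\Delta$ and no tied rooms, every odd learner has*

$$\mathrm{err}\ge\tfrac12-\sqrt{n\Delta^2/(2H)}.$$

*(c) On the stakes task, every mean-based learner has*

$$\mathrm{err}\ge\tfrac18-\sqrt{n\Delta^2/(2H)}.$$

*(d) On the stakes task with a uniformly random sign of $\Delta$, any learner with $\mathrm{err}\le\frac18$ needs $n=\Omega(H+\Delta^{-2})$.*

These classical learners must resolve the small difference in mean separately in every room. The dRL network resolves it once. When $\Delta^{-2}\ge H$, it saves a factor of $H$ up to logarithms, and tuning the classical learning rate cannot close the gap.

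### 4.3 Bootstrapping and control

The additive rate persists when the network is used inside fitted Q-iteration. Consider a discounted MDP with $N_S$ states, $N_A$ actions and $Z=N_SN_A$ state–action pairs. Rewards lie in $[-\frac12,\frac12]$ and have means in $[-\Delta,\Delta]$. Assume that:

- the pairs fall into $k$ unknown types, which determine the joint law of the reward and the next state;
- the $M\times k$ matrix of reward expectiles has $k$-th singular value $s>0$;
- no transition probability exceeds $K/N_S$;
- $Q_{\max}:=\Delta/(1-\gamma)\le\min\{\frac12,\ s/(2\sqrt{Mk})\}$.

Start from $Q_0=0$. In round $j$, train a fresh linear dRL network on uniformly drawn pairs, using $r+\gamma\max_{a'}Q_j(s',a')$ as the reward. This is a one-step distributional backup (Achab et al., 2023). Let $Q_{j+1}$ be $\hat V$ clipped to $[-Q_{\max},Q_{\max}]$.

**Corollary 5.** *For every $\epsilon>0$, this procedure reaches $\mathbb E\|Q_j-Q^*\|\le\epsilon Q_{\max}$ with $\tilde O(Z+\Delta^{-2})$ samples in total. The hidden constant depends on $\epsilon,\gamma,k,s,K,N_A$ and the asymmetries.*

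## 5 The hidden representation determines what a greedy agent explores

Before a sparse reward has been found, the available options may all have the same mean. A greedy agent is then steered entirely by its estimation errors. In the dRL network, these errors are organized by the expectiles.

**Theorem 6.** *Consider a task satisfying Eq. (4), with $\mathbb E[r\mid x]=0$ and $\mathbb E[r^2\mid x]\ge v>0$. For every $\delta\in(0,\frac12]$ there are $\eta,\lambda$ and*

$$n\le\delta^{-C}D\log^2(2D)$$

*such that the following holds with probability at least $0.9$. For every $\beta$ with $\|\beta\|\le1$, there is a step $t\le n$ at which the mean head of the linear dRL network satisfies*

$$\big\|\eta^{-1/2}\hat y_{0,t}-\beta\cdot e\big\|\le\delta.$$

*The constant $C$ may also depend on $v$. The parameters $\eta,\lambda,n$ depend only on $\delta,D,v$ and the asymmetries.*

Greedy choice ignores the factor $\eta^{-1/2}$. An agent that consults only its mean therefore acts at different times as a risk seeker, as a risk avoider, and according to every other linear weighting of its expectiles.

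To see what this buys, take a room task with edge zero in which every reward variance is at least $v$. One option in each room is a hidden **target**. After each training sample, the agent plays one episode, choosing greedily in all $H$ rooms. It receives a bonus if at least $(1-\epsilon)H$ of its choices are targets. Until the first bonus it learns only from the randomly drawn samples, as in epoch-greedy (Langford & Zhang, 2007).

We say that the targets have **margin** $\zeta\in(0,1]$ if some $\beta$ with $\|\beta\|\le1$ scores each target at least $\zeta$ above its alternative under $\beta\cdot e$. The agent does not know $\beta$. In the stakes task with an asymmetric head, both "always take the high stake" and "always take the low stake" have constant margin.

**Theorem 7.** *Fix the asymmetries, $v$ and $\zeta$. Consider any such task with $H\ge2$ whose targets have margin $\zeta$.*

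*(a) For fixed $\epsilon\in(0,\frac14]$, the linear dRL network finds the bonus within $O(H\log^2H)$ episodes with probability at least $0.9$. For $\epsilon=0$, $H^{O(1)}$ episodes suffice.*

*(b) For every $\epsilon\in[0,\frac14]$, an odd learner finds the bonus within $n$ episodes with probability at most $ne^{-H/8}$.*

Both ingredients of the dRL network are needed. It becomes odd if all heads are made symmetric, and its mean head becomes odd if the heads stop sharing a hidden layer.

## 6 DISCUSSION

Learning more than the mean helps a mean-greedy agent in two related ways. It lets the agent pool weak evidence about the mean across states, and it turns the remaining noise into consistent behavior. Both arise because the mean head reads from a representation that the other heads maintain.

**Relation to prior work.** We take from Anonymous (2027) the linear model, the role of the expectile covariance, and the use of states that differ mainly in spread. Other statistical benefits of dRL are known. Wang et al. (2023) prove small-loss bounds for likelihood-based methods over a given function class, and Rowland et al. (2023) show that tabular quantile learning can estimate values more accurately. Neither concerns a representation learned by SGD. Dabney et al. (2021) argued that distributional features anticipate policy improvement, which motivated Proposition 2(c).

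The benefit of a shared subspace is familiar from multi-task learning (Lampinen & Ganguli, 2019; Du et al., 2021; Tripuraneni et al., 2021), and obtaining several regression problems from one response goes back to Li (1991). Here a single reward stream supplies all the tasks, and both layers are trained together. Joshi et al. (2024) show that changing the loss can change which correlations gradients detect. In Theorem 4 the mean is already linear in the input, and the obstacle is noise.

Randomized value functions explore through deliberate readout noise on given features (Osband et al., 2016). Constant-step SGD resembles a sampler (Mandt et al., 2017), and rapid changes in the greedy policy have been observed to drive exploration (Schaul et al., 2022). To our knowledge, Theorem 7 is the first proof that a distributional loss can make this unintended exploration exponentially more effective.

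**Limitations.**

- The end-to-end results concern linear networks with weight decay, started from $W_1=0$. For nonlinear networks, Theorem 1 is informative only if the network error is small.
- The dependence on accuracy in Theorem 3 is not optimized, and we do not show that dRL is never worse than cRL.
- The lower bounds do not cover online cRL with trainable biases or ReLU units.
- Theorem 7 needs targets that are related to the reward distributions, and it excludes learning from greedy episodes before the bonus. Such learning can itself make a classical agent sensitive to variance (Denrell & March, 2001).

**Predictions for neuroscience.** The model suggests that animals should learn small differences in mean faster when those differences covary with spread across cues. Among options with equal means, risk preferences should drift together across unrelated cues and occasionally reverse. Removing the asymmetry of dopamine prediction errors should weaken both effects.

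**Predictions for deep RL.** The leverage of a mean head can be estimated from a network's outputs, and Theorem 1 suggests that auxiliary expectile heads help most when it is small. Changes in the greedy policy should be correlated across states with similar return distributions.

## REPRODUCIBILITY STATEMENT

All results are analytic and are proved in the appendix. No simulations were run.

## APPENDIX

Throughout, $\rho=1-\eta\lambda$, $\iota\in\mathbb R^M$ is the coordinate vector of the mean head, and $\mathbb E_t$ conditions on everything before sample $t$.

## A The error of the mean head

### A.1 The leverage formula

Put $q=\iota-\beta$. The objective in Eq. (5) is $q^\top\Gamma q+\varepsilon\|\iota-q\|^2$. It is minimized at

$$q=\varepsilon(\Gamma+\varepsilon I)^{-1}\iota,$$

where it equals $\varepsilon\,\iota^\top\Gamma(\Gamma+\varepsilon I)^{-1}\iota=\varepsilon\ell(\varepsilon)$. This minimizer has $\|q\|\le1$.

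### A.2 Proof of Theorem 1

We use the potential argument of online regression (Cesa-Bianchi et al., 1996), with the network's own heads as a moving comparator.

Fix any $\beta$. Let $q=\iota-\beta$, $w_t=W_{2,t}^\top q$ and $f_t=\hat y_{0,t}-V$. By Eq. (2),

$$w_{t+1}=\rho w_t+\eta(q\cdot g)\,h_t(x).$$

Since $w_t\cdot h_t(x)=q\cdot\hat y_t(x)$,

$$\mathbb E_t\|w_{t+1}\|^2=\rho^2\|w_t\|^2+2\eta\rho\,\mathbb E_x\big[(q\cdot\bar g_t)(q\cdot\hat y_t)\big]+\eta^2\nu_t,\tag{6}$$

where $\nu_t=\mathbb E_t[(q\cdot g)^2\|h_t(x)\|^2]$.

Let $P$ be the transition operator. Stationarity gives $\|Pf\|\le\|f\|$ (Tsitsiklis & Van Roy, 1997), and the Bellman equation gives $\bar g_{0,t}=-(I-\gamma P)f_t$. Hence

$$\mathbb E_x[\bar g_{0,t}f_t]\le-(1-\gamma)\|f_t\|^2,\qquad\|\bar g_{0,t}\|\le2\|f_t\|.$$

Set $b_t=\|V-\beta\cdot e\|+\|\beta\|\sqrt{\mathcal E_t}$. We have

$$q\cdot\hat y_t-f_t=(V-\beta\cdot e)-\beta\cdot(\hat y_t-e),\qquad q\cdot\bar g_t-\bar g_{0,t}=-\beta\cdot\bar g_t,$$

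and both functions have norm at most $b_t$. Therefore

$$
\begin{aligned}
\mathbb E_x\big[(q\cdot\bar g_t)(q\cdot\hat y_t)\big]
&\le-(1-\gamma)\|f_t\|^2+3b_t\|f_t\|+b_t^2\\
&\le-\frac{1-\gamma}2\|f_t\|^2+\frac{11\,b_t^2}{2(1-\gamma)}.
\end{aligned}
$$

Substituting in Eq. (6),

$$\mathbb E_t\|w_{t+1}\|^2\le\rho^2\|w_t\|^2-\eta\rho(1-\gamma)\|f_t\|^2+\frac{22\eta\rho}{1-\gamma}\Big(\|V-\beta\cdot e\|^2+\|\beta\|^2\mathcal E_t\Big)+\eta^2\nu_t.\tag{7}$$

Multiply by $\rho^{2(n-1-t)}$, take expectations and sum over the window. The terms in $w$ telescope. With $m=n-s$, the multipliers sum to at least $m\rho^{m-1}$ by the AM–GM inequality. Using $\rho\ge\frac12$ and $\rho^m\le e^{-\lambda T}$, we obtain

$$\langle\|f\|^2\rangle\le\frac{22\big(\|V-\beta\cdot e\|^2+\|\beta\|^2\langle\mathcal E\rangle\big)}{(1-\gamma)^2}+\frac{2\eta\langle\nu\rangle+T^{-1}e^{-\lambda T}\,\mathbb E\|w_s\|^2}{1-\gamma}.\tag{8}$$

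Choosing the minimizer from App. A.1 proves the theorem. ∎

For any stopping time $t_*$, Eq. (8) remains true when each random quantity at time $t$ is multiplied by $\chi_t=\mathbf 1\{t<t_*\}$. To see this, multiply Eq. (7) by $\chi_t$ and use $\chi_{t+1}\le\chi_t$.

## B Tasks with small leverage

For each part of Proposition 2, we substitute a suitable $\beta$ in Eq. (5).

**(a)** Let $E$ be the matrix of type expectiles and $\mu\in\mathbb R^k$ the vector of type means. The equation $E^\top\beta=\mu$ has a solution with $\|\beta\|\le\|\mu\|/s\le\sqrt k\,\Delta/s$.

**(b)** Expectiles are positively homogeneous, so $V(x)=e_i(x)\,\mathbb E\xi/e_i(\xi)$.

**(c)** Fix a state, write $\kappa=\kappa_i$, and let $m=\mathbb E|r|$ under the reweighted law. The original law has mean zero, so the reweighted mean is exactly $V=\Delta m$.

Equation (1) gives $e_i\ge0$ and $|e_i-(\Delta+\kappa)m|\le\kappa e_i$. Since $\kappa\le\frac12$, it follows that $e_i\le2(\Delta+\kappa)m$. Hence

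$$\left|\frac{\Delta}{\Delta+\kappa}\,e_i-V\right|\le2\kappa V.$$

Take $\beta$ with the single nonzero entry $\beta_i=\Delta/(\Delta+\kappa)$. ∎

## C Learning dynamics of the linear network

Let $\Theta=(W_1,W_2)$ and $W=W_2W_1$. Let $L(W)$ be the expected expectile loss, summed over heads, and put $a=1-\max_i|\kappa_i|$.

By Eq. (4), $L$ is $a$-strongly convex, has a 2-Lipschitz gradient, and is minimized at $\Sigma$. Define

$$F(\Theta)=L(W)-L(\Sigma)+\tfrac\lambda2\|\Theta\|^2.$$

Equations (2) and (3) read $\Theta_{t+1}=\Theta_t-\eta\hat\nabla_t$, where $\mathbb E_t\hat\nabla_t=\nabla F(\Theta_t)$. We abbreviate $F_t=F(\Theta_t)$ and $\nabla F_t=\nabla F(\Theta_t)$.

### C.1 Learning the expectiles

**Lemma 8.** *Suppose $0<\lambda\le c$, $\eta n\ge1/\lambda$ and $\eta^2Dn\le\lambda$. There are a constant $R\ge1$ and a stopping time $t_*$ with $\mathbb P(t_*\le n)\le C\lambda$ such that, writing $\chi_t=\mathbf 1\{t<t_*\}$:*

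*(i) for $t<t_*$, $\|\Theta_t\|\le R$ and $\mathbb E_t\|\hat\nabla_t\|^2\le CD$;*

*(ii) $\eta\sum_{t<n}\mathbb E[\chi_t\|\nabla F_t\|^2]\le C$;*

*(iii) $\mathbb E[\chi_t\|W_t-\Sigma\|^2]\le C\lambda$ whenever $1/(10\eta\lambda)\le t\le n$.*

*Proof.* The hypotheses give $\eta D\le\lambda^2$. The rows of $W_2$ and the columns of $W_1$ stay in the initial row space of $W_2$. We may therefore assume that the hidden layer has dimension $M$.

We track the imbalance $B=W_2^\top W_2-W_1W_1^\top$, as in Du et al. (2018) and Min et al. (2021). Initially $\frac14I\preceq B_0\preceq4I$. The terms linear in $g$ cancel in its update, leaving

$$B_{t+1}=\rho^2B_t+\eta^2\Big(\|g\|^2W_1xx^\top W_1^\top-\|x\|^2W_2^\top gg^\top W_2\Big).\tag{9}$$

Let $t_*$ be the first time at which

$$F_t>F_0+1\qquad\text{or}\qquad\|B_t-\rho^{2t}B_0\|_{\rm op}>\tfrac1{16}.$$

*Bounds before $t_*$.* Since $F_0\le3M$, strong convexity bounds $\|W\|$. Also $\|B\|_{\rm op}\le5$. The identity

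$$W^\top W=W_1^\top BW_1+(W_1^\top W_1)^2$$

gives $\|W_1\|_{\rm op}^4\le\|W\|^2+5\|W_1\|_{\rm op}^2$. This bounds $W_1$, and the definition of $B$ then bounds $W_2$. Both matrices have rank at most $M$, so $\|\Theta_t\|\le R$ for a constant $R$.

Next, $\|g\|\le2(\sqrt M+\|Wx\|)$. Thus $\mathbb E_t\|g\|^2\le C$ and $\|g\|\le C\sqrt D$. Since $\|\hat\nabla_t\|\le R(\|g\|\sqrt D+\lambda)$, part (i) follows, and each step has length at most $C\eta D\le1$.

The gradient of $F$ is $C$-Lipschitz on the ball of radius $R+1$. For $t<t_*$, therefore,

$$F_{t+1}\le F_t-\eta\|\nabla F_t\|^2-\eta\,\nabla F_t\cdot(\hat\nabla_t-\nabla F_t)+C\eta^2\|\hat\nabla_t\|^2.\tag{10}$$

Summing expectations up to $n\wedge t_*$ proves (ii).

*Probability of stopping.* Sum Eq. (10) up to $n\wedge t_*$. Its third term gives a martingale of variance at most $C\eta^2Dn\le C\lambda$. Its last term gives a nonnegative sum with expectation at most $C\lambda$. By Kolmogorov's and Markov's inequalities, the first stopping condition occurs by time $n$ with probability at most $C\lambda$.

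The norms of the last term in Eq. (9) also have expected sum at most $C\eta^2Dn$. Markov's inequality gives the same bound for the second condition.

*Decay of the loss.* Let $t_1=\lceil1/(10\eta\lambda)\rceil$. For $t\le t_1$ we have $\rho^{2t}\ge\frac34$. If also $t<t_*$, then $W_2^\top W_2\succeq B_t\succeq\frac18I$.

Strong convexity gives $\|\nabla L\|^2\ge2a(L(W)-L(\Sigma))$. As $W_2$ is square,

$$\|\nabla F_t\|^2\ge\|W_2^\top\nabla L+\lambda W_1\|^2\ge\tfrac1{16}\|\nabla L\|^2-\lambda^2R^2\ge\tfrac a8F_t-C\lambda.$$

Equation (10) now yields, for $t<t_1$,

$$\mathbb E[\chi_{t+1}F_{t+1}]\le(1-\eta a/8)\,\mathbb E[\chi_tF_t]+C\eta\lambda.$$

Hence $\mathbb E[\chi_{t_1}F_{t_1}]\le3Me^{-a/(80\lambda)}+C\lambda\le C\lambda$. Between $t_1$ and $n$, Eq. (10) allows this expectation to grow by at most $C\eta^2Dn\le C\lambda$. Strong convexity gives (iii). ∎

### C.2 Proof of Theorem 3

The chosen parameters satisfy Lemma 8, and $\lfloor n/2\rfloor\ge1/(10\eta\lambda)$. Let $\beta$ minimize Eq. (5) at $\varepsilon=\lambda$, and put $q=\iota-\beta$.

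We first bound the readout noise. Let $g_i^*=\psi_i(r-e_i(x))$, so that $|g_i^*|\le4$. Then

$$q\cdot g=q\cdot g^*-f_t(x)-\beta\cdot(g-g^*),\qquad\|g-g^*\|\le2\|\hat y_t(x)-e(x)\|.$$

Before $t_*$ we have $\mathbb E_x\|h_t(x)\|^2\le R^2$ and $\|h_t(x)\|^2\le R^2D$. For any $\beta$ with $\|q\|\le1$, it follows that

$$\nu_t\le C+CD\big(\|f_t\|^2+\|\beta\|^2\mathcal E_t\big).\tag{11}$$

Apply the stopped form of Eq. (8) with $\gamma=0$ and $s=\lfloor n/2\rfloor$. Lemma 8(iii) gives $\langle\chi\mathcal E\rangle\le C\lambda$. Since $\lambda T\ge\log n$, the transient is at most $C\eta$. Thus

$$\langle\chi\|f\|^2\rangle\le C\lambda\ell(\lambda)+C\eta+C\eta D\,\langle\chi\|f\|^2\rangle.$$

The last term can be absorbed on the left, because $\eta D\le\lambda^2\le c^2$. Take $\Omega=\{t_*>n\}$ and apply Jensen's inequality to $\hat V$. ∎

## D The separation in sample complexity

### D.1 Which classical networks are covered

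Consider a network $\phi_\vartheta(W_1x)$ on one-hot inputs, where $\phi_\vartheta$ is an odd function for every $\vartheta$. Negating the columns of $W_1$ indexed by $S$, together with the rewards observed in $S$, leaves every squared error unchanged. It therefore negates the gradients of those columns and preserves all other gradients.

SGD, momentum, Adam and weight decay commute with sign changes of coordinates. If the initial distribution is invariant under sign changes of the columns of $W_1$, the learner is odd. Zero and independent centered Gaussian initializations both qualify.

For full-batch training, let $n_z$ and $\bar r_z$ be the count and sample mean of state $z$. The squared error equals $\sum_zn_z(\bar r_z-\hat y(z))^2$ plus a term independent of the weights. The learner is therefore mean-based.

### D.2 Proof of Theorem 4

**(a)** In the stakes task $r=\sigma_z\xi$, where $\xi$ has density $(1+\Delta\operatorname{sign}u)/2$ on $[-1,1]$ and mean $\Delta/2$. This density is at least $\frac38$, so $\mathbb E|\xi-e_i(\xi)|\ge\frac38$. Equation (1) gives $e_i(\xi)\ge\kappa/4$, and Proposition 2(b) gives $\ell\le4\Delta^2/\kappa^2$.

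A wrong choice requires an error of at least $|\Delta|/8$ on one option in the room. The fraction of wrong choices is therefore at most $128\|\hat V-V\|^2/\Delta^2$. By Theorem 3,

$$\mathrm{err}\le C\left(\frac\lambda{\kappa^2}+\frac{\log n}{\lambda n\Delta^2}\right).$$

Take $\lambda=c\epsilon\kappa^2$, assuming $\epsilon\le1$, and choose $n$ as stated with a large enough constant.

**A change of measure for (b) and (c).** Fix a room, and consider the modified task in which this room alone has edge zero. The room receives $n/H$ samples in expectation. Each contributes at most $\Delta^2$ to the KL divergence of the original data from the modified data. By Pinsker's inequality, the probability of any event differs between the two tasks by at most $\sqrt{n\Delta^2/(2H)}$.

**(b)** In the modified task, negating the rewards of both options in the room preserves the law of the data. For an odd learner it also reverses the choice in that room. Each option is therefore chosen with probability $\frac12$. Return to the original task and average over rooms.

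**(c)** Work in the modified task. Condition on all visit counts and on the data from the other rooms. These are independent of the order of the stakes in this room.

For a visited option, the reward sum is $\sigma_zY$, where $Y$ is a sum of uniform variables on $[-1,1]$. Its density $\varphi$ is even and log-concave, hence nonincreasing in $|y|$. The two possible densities of the reward sum are $\varphi(y)$ and $2\varphi(2y)$. Both dominate $\varphi(2y)$, which has mass $\frac12$. An unvisited option provides no information.

The laws of the pair of sums under the two orders thus share mass at least $\frac14$. Every decision rule misidentifies the order with probability at least $\frac18$. Return to the original task and average over rooms.

**(d)** A room is unsampled with probability at least $1-n/H$, in which case its order is unknown. Hence $\mathrm{err}\ge\frac12(1-n/H)$.

Reversing the sign of $\Delta$ reverses every correct choice. The KL divergence per sample between the two signs is $\Delta\log\frac{1+\Delta}{1-\Delta}\le3\Delta^2$. Even if the stakes are known, $\mathrm{err}\ge\frac12\big(1-\sqrt{3n\Delta^2/2}\big)$. The two bounds give the claim. ∎

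## E Fitted Q-iteration

We prove Corollary 5. Let $\mathcal T$ be the Bellman optimality operator, and condition on $Q_j$.

The training target lies in $[-1,1]$, and its law depends only on the type. Its mean is $\mathcal TQ_j$, which is bounded by $Q_{\max}$ in absolute value. Expectiles are monotone and translation equivariant, so each target expectile is within $Q_{\max}$ of the corresponding reward expectile. The matrix of target expectiles therefore has $k$-th singular value at least $s/2$.

Clipping cannot increase the error, and it limits the squared error to $4Q_{\max}^2$ outside $\Omega$. Proposition 2(a) and Theorem 3 give

$$\mathbb E\|Q_{j+1}-\mathcal TQ_j\|^2\le b^2:=C\left(\lambda Q_{\max}^2\Big(1+\frac k{s^2}\Big)+\frac{\log n}{\lambda n}\right).$$

Errors now propagate in the standard way (Munos & Szepesvári, 2008). The bound on transition probabilities and the Cauchy–Schwarz inequality give

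$$\|\mathcal TQ-\mathcal TQ'\|_\infty\le\sqrt{KN_A}\,\|Q-Q'\|.$$

Since $\mathcal T$ is a $\gamma$-contraction in the supremum norm,

$$\|\mathcal TQ_{j+1}-Q^*\|_\infty\le\sqrt{KN_A}\,\|Q_{j+1}-\mathcal TQ_j\|+\gamma\|\mathcal TQ_j-Q^*\|_\infty.$$

Iterating,

$$\mathbb E\|Q_j-Q^*\|\le\left(1+\frac{\sqrt{KN_A}}{1-\gamma}\right)b+\gamma^jQ_{\max}.$$

Take $j$ to be a large constant, $\lambda$ a small constant, and $n=\tilde O(Z+\Delta^{-2})$. ∎

## F The dynamics of exploration

### F.1 Proof of Theorem 6

We find a long interval on which the hidden layer barely moves. On this interval the mean readout is approximately Gaussian, with enough variance to reach every required direction. Constants in this section may depend on $v$.

**Parameters.** Let $R$ be as in Lemma 8 and put $\delta_1=\delta/(12R)$. Choose the following in order, with each $c$ small enough and each $C$ large enough:

$$\lambda=c\delta^2,\qquad J=\lceil C\delta^{-M}\log(1/\delta)\rceil,\qquad\theta^2=c\delta^2\lambda^3/J,$$

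$$T_w=\lambda^{-1}\log(1/\theta),\qquad T_b=2JT_w,\qquad N_b=\lceil CT_b/\theta^2\rceil.$$

These numbers and their reciprocals are at most $\delta^{-C}$. Finally, set

$$\eta=\frac{\delta^{C'}}{D\log(2D)},\qquad m=\Big\lceil\frac{T_w}\eta\Big\rceil,\qquad t_0=\Big\lceil\frac{\log(1/\eta)}{\eta\lambda}\Big\rceil,\qquad n=t_0+N_bJm.$$

For large enough $C'$, Lemma 8 applies, $\eta Jm\le T_b$, and

$$\eta D\le c\min\{\theta^2/T_b,\ \delta^{2M+6}\}.\tag{12}$$

Also $n\le\delta^{-C}D\log^2(2D)$. We divide the steps after $t_0$ into $N_b$ blocks, each consisting of $J$ windows of $m$ steps.

**Step 1: the mean readout is small.** Let $w_t=W_{2,t}^\top\iota$. Use Eqs. (7) and (11) with $V=0$, $\beta=0$ and $\gamma=0$. Since $\eta D$ is small, the terms in $\|f_t\|^2$ have a nonpositive sum. Hence

$$\mathbb E[\chi_{t+1}\|w_{t+1}\|^2]\le\rho^2\,\mathbb E[\chi_t\|w_t\|^2]+C\eta^2.$$

For $t_0\le t\le n$, this gives

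$$\mathbb E[\chi_t\|w_t\|^2]\le C\eta/\lambda.\tag{13}$$

**Step 2: the weights barely move on some block.** By Lemma 8(ii), there is a deterministic block on which $\eta\sum_t\mathbb E[\chi_t\|\nabla F_t\|^2]\le C/N_b$. Let $s$ be its first step.

Apply the Cauchy–Schwarz inequality to the drift of $\Theta$ and Doob's inequality to its martingale part. This gives

$$\mathbb E\max_{s\le t\le s+Jm}\|\Theta_{t\wedge t_*}-\Theta_{s\wedge t_*}\|^2\le CT_b/N_b+C\eta DT_b\le\theta^2/50.$$

Combining this with Lemma 8 and Markov's inequality, the following hold together with probability at least $0.94$:

$$t_*>n,\qquad\|W_s-\Sigma\|\le\delta/4,\qquad\max_{s\le t\le s+Jm}\|\Theta_t-\Theta_s\|\le\theta.\tag{14}$$

From here on we work on the event $\{t_*>s\}$. Write $\bar W_1,\bar W_2$ for the weights at time $s$, and put

$$N=\bar W_1\bar W_1^\top,\qquad N_t=W_{1,t}W_{1,t}^\top,\qquad A=\rho I-\eta N.$$

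Then $0\preceq A\preceq\rho I$. Let $\chi_t'$ indicate that $t<t_*$ and that the weights have stayed within $\theta$ of $\Theta_s$ up to time $t$.

**Step 3: replacing the features by frozen ones.** Let $(x_t,r_t)$ be sample $t$ and $h_t=W_{1,t}x_t$. The mean readout obeys

$$w_{t+1}=Aw_t+\eta r_t\bar W_1x_t+\eta\Big[r_t(W_{1,t}-\bar W_1)x_t+(N_t-h_th_t^\top)w_t+(N-N_t)w_t\Big].\tag{15}$$

For window $j$, starting at $s_j$, define

$$\xi_j=\eta\sum_{k=0}^{m-1}A^{m-1-k}\,r_{s_j+k}\,\bar W_1x_{s_j+k}.$$

Conditionally on the past at time $s$, the $\xi_j$ are independent and identically distributed.

Unroll Eq. (15) over the window. On the event (14), $w_{s_j+m}=\xi_j+d_j$, where $d_j$ is the sum of $A^m\chi'_{s_j}w_{s_j}$ and the three accumulated bracketed terms, each multiplied by $\chi'_t$. We bound the second moments of these four pieces using Eq. (13) and $\sum_k\rho^k\le1/(\eta\lambda)$.

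- The initial piece contributes at most $Ce^{-2\lambda T_w}\eta/\lambda=C\eta\theta^2/\lambda$.
- The first bracketed term is a martingale difference, because $\mathbb E[r\mid x]=0$. Its second moment is at most $\theta^2$, so it contributes at most $\eta\theta^2/\lambda$.
- The second is a martingale difference with second moment at most $CD\eta/\lambda$. It contributes at most $C\eta^2D/\lambda^2$.
- The third has second moment at most $C\theta^2\eta/\lambda$. By the triangle inequality in $L^2$, it contributes at most $C\eta\theta^2/\lambda^3$.

By Eq. (12), $\sum_j\mathbb E\|d_j\|^2\le CJ\eta\theta^2/\lambda^3$. Our choice of $\theta$ and Markov's inequality show that, except with probability $0.02$,

$$\max_j\|d_j\|\le\delta_1\sqrt\eta.\tag{16}$$

**Step 4: the noise reaches every direction.** Let $G=\eta^2\sum_{k<m}A^{2k}N$. The matrices $A$ and $N$ commute, and $\|A^{2m}\|_{\rm op}\le\frac12$. Summing the geometric series gives

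$$\tfrac14\,\eta N(N+\lambda I)^{-1}\preceq G\preceq\eta N(N+\lambda I)^{-1}.\tag{17}$$

Work in the range of $N$, which has dimension at most $M$ and contains every $\xi_j$. Put $\omega_j=G^{-1/2}\xi_j$.

Since $vI\preceq\mathbb E[r^2xx^\top]\preceq I$, the conditional covariance of $\omega_j$ lies between $vI$ and $I$. Moreover, $\omega_j$ is a sum of independent centered vectors. Each has norm at most $C\sqrt{\eta D}$, by Eq. (17) and $\|N^{-1/2}\bar W_1\|_{\rm op}\le1$. Their third absolute moments therefore sum to at most $C\sqrt{\eta D}$.

Fix a point of norm at most $2R$. Choose a smooth function with values in $[0,1]$ that equals one within $\delta_1/2$ of this point, vanishes beyond distance $\delta_1$, and has third derivatives bounded by $C\delta^{-3}$.

Replace the summands of $\omega_j$ one at a time by Gaussians with the same covariance. By Lindeberg's Taylor expansion, the expectation of the function changes by at most $C\delta^{-3}\sqrt{\eta D}$. Under the resulting Gaussian it is at least $c\delta^M$. By Eq. (12), $\omega_j$ lands within $\delta_1$ of the chosen point with conditional probability at least $c\delta^M/2$.

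The ball of radius $2R$ has a $\delta_1$-net with at most $(C/\delta)^M$ points. By independence and the choice of $J$, except with probability $0.02$,

$$\text{every point of this ball is within }2\delta_1\text{ of some }\omega_j.\tag{18}$$

If $N=0$, this statement is trivial.

**Step 5: conclusion.** The events (14), (16) and (18) hold together with probability at least $0.9$. Assume they hold, fix any $\beta$ with $\|\beta\|\le1$, and let

$$u=N(N+\lambda I)^{-1}\bar W_2^\top\beta.$$

Then $\|u\|\le R$, and Eq. (17) gives $\|\sqrt\eta\,G^{-1/2}u\|\le2R$. Since $G\preceq\eta I$, Eqs. (16) and (18) provide a window whose final time $t$ satisfies

$$\|\eta^{-1/2}w_t-u\|\le3\delta_1.$$

The inputs are whitened, so the error in the theorem is the Euclidean norm of

$$
\begin{aligned}
\eta^{-1/2}W_{1,t}^\top w_t-\Sigma^\top\beta
={}&(W_{1,t}-\bar W_1)^\top\eta^{-1/2}w_t+\bar W_1^\top(\eta^{-1/2}w_t-u)\\
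&-\lambda\bar W_1^\top(N+\lambda I)^{-1}\bar W_2^\top\beta+(W_s-\Sigma)^\top\beta.
\end{aligned}
$$

The four terms have norms at most $\theta(R+1)$, $3R\delta_1$, $R\sqrt\lambda/2$ and $\delta/4$. Each is at most $\delta/4$. ∎

### F.2 Proof of Theorem 7

**(a)** Apply Theorem 6 with $D=2H$ and a vector $\beta$ that witnesses the margin. At the resulting time, the greedy policy can miss a target only if

$$|\eta^{-1/2}\hat y_0-\beta\cdot e|\ge\zeta/2$$

for one of the two options in that room. At most $8H\delta^2/\zeta^2$ options have this property.

For $\epsilon>0$, take $\delta^2=\epsilon\zeta^2/8$. For $\epsilon=0$, take $\delta^2=\zeta^2/(16H)$, so that no target is missed.

**(b)** Consider the learner's predictions on the training stream with the bonus withheld. These agree with its actual predictions until the first bonus.

Fix a step and a set of rooms. Negating all rewards in these rooms preserves the law of the data, because every $P_z$ is symmetric. For an odd learner, it reverses the choices in exactly these rooms, in distribution. The vector of greedy choices is therefore uniform over all $2^H$ possibilities.

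By Hoeffding's inequality, it matches at least $3H/4$ targets with probability at most $e^{-H/8}$. A union bound over $n$ episodes completes the proof. ∎
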